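# Two-stage stochastic minimum $s-t$ cuts with uncertain sources and destinations: Integrality gaps, block relaxations and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage stochastic minimum $s-t$ cut problem on undirected graphs in which only the edges at the root and at the terminal have uncertain costs. For $K$ equally likely scenarios, we show that the worst-case integrality gap of the formulation of Rebennack, Prokopyev and Singh is $\Theta(K^{2/3})$. For arbitrary probabilities it is exactly $K$. We then strengthen the formulation by treating blocks of $b$ scenarios jointly. For equally likely scenarios, the gap stays of order $K^{2/3}$ until $b$ reaches $K^{1/3}$, then decreases as $K/b$, and stalls at order $\sqrt K$. For these instances we obtain a randomized $O(\sqrt K)$-approximation whose running time is $2^{O(\sqrt K)}$ times a polynomial. Under the Unique Games Conjecture this order is best possible: for each fixed $K\ge5$, every factor below $\sqrt{2K}/\pi$ is $\mathcal{NP}$-hard to achieve.

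**KEYWORDS**

approximation algorithms, complexity, integrality gap, minimum $s-t$ cut problem, two-stage stochastic programming

## 1 | INTRODUCTION

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, with a root $s$ and a terminal $t$. In the *two-stage stochastic minimum $s-t$ cut problem* of Rebennack, Prokopyev and Singh [19], some edges are removed first, at cost $c_e\ge0$ for edge $e$. Then one scenario $k\in[K]=\{1,\dots,K\}$ occurs, with probability $p^k>0$. Further edges are removed, at cost $d_e^k\ge 0$, until $s$ and $t$ are disconnected. The expected total cost is to be minimized.

It is shown in [19] that the natural 0-1 formulation has an integral linear programming (LP) relaxation on trees, and that the problem is $\mathcal{NP}$-hard in general. The relaxation was also integral on thousands of random instances. On the instances built there to be difficult, the optimal value is less than twice the LP value. This leaves open how weak the relaxation can be, and how much a better formulation can gain.

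We answer both questions when the network is known but the places where an adversary enters and leaves it are not.

**Definition 1.** An edge is *outer* if it is incident with $s$ or $t$, and *inner* otherwise. An instance has a *fixed interior* if every inner edge $e$ has the same second-stage cost $d_e$ in all scenarios. Such an instance is *uniform* if $p^k=1/K$ for all $k$. It is *rigid* if $c_e\le p^kd_e$ for all inner edges $e$ and all $k$.

A fixed interior allows random sets of sources and destinations. We join $s$ to each possible source by an edge that is free in the scenarios where this source is inactive, and prohibitively expensive otherwise. Destinations are joined to $t$ in the same way. In particular, this covers an uncertain root, an extension proposed in [19]. In a rigid instance, inner edges never need to be cut in the second stage. The $\mathcal{NP}$-hardness reduction and the first instance class of [19] are both uniform and rigid.

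Several earlier results are related. Golovin et al. [8] give a 4-approximation for a single random terminal and second-stage costs proportional to the first-stage costs. Khodaverdian et al. [10] prove hardness $K-\varepsilon$ for a network design problem with $K$ scenarios, but their scenarios differ throughout the graph. The multicut problem with $K$ pairs is a rigid special case of our problem. Its gap is $\Theta(\log K)$ [7], and for unbounded $K$ it has no constant-factor approximation under the Unique Games Conjecture (UGC) [4, 11].

The closest earlier work concerns rigid instances in effect. They are uniform metric labeling problems with $2^K$ labels, so they have a 2-approximation for fixed $K$ [13]; see also [5]. Their LP gap is a question about random partitions of a cube. Its order $\sqrt K$ is essentially the "spherical cubes" phenomenon of Raz [18] and Kindler et al. [12]; see also Naor [16]. We include this case for comparison only. Gaps and hardness that grow with the number of labels are known for metric labeling with general metrics [9, 15]. Our lower bounds for uniform instances use only the uniform metric and the Hamming metric, each of which is easy to approximate on its own in our setting when $K$ is fixed.

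Our contributions, all for undirected graphs with a fixed interior, are the following.

(i) The gap of the formulation of [19] is $\Theta(K^{2/3})$ on uniform instances, and exactly $K$ for arbitrary probabilities (Theorem 1).

(ii) We introduce a relaxation that treats blocks of $b$ scenarios jointly. On uniform instances its gap is $\Theta(\min\{K^{2/3},\,K/b+\sqrt K\})$ for all $1\le b\le K$ (Theorem 2).

(iii) Uniform instances have a randomized $2\lceil\sqrt K\rceil$-approximation that is polynomial for fixed $K$. Under the UGC, every factor below $\sqrt{2K}/\pi$ is $\mathcal{NP}$-hard (Theorem 3).

Section 2 presents the formulations and Section 3 the rounding algorithm. Section 4 constructs the gap instances. Section 5 derives the hardness result, and Section 6 concludes.

## 2 | MATHEMATICAL PROGRAMMING FORMULATIONS

For undirected graphs, the model of [19] reads

$$z^*=\min\ \sum_{e\in E}c_ey_e+\sum_{k=1}^Kp^k\sum_{e\in E}d_e^ku_e^k \tag{2.1a}$$

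$$\text{s.t.}\quad y_e+u_e^k\ge|x_i^k-x_j^k|,\qquad \forall e=ij\in E,\ k\in[K]; \tag{2.1b}$$

$$x_s^k=0,\quad x_t^k=1,\qquad\forall k\in[K]; \tag{2.1c}$$

$$x_i^k,\ y_e,\ u_e^k\in\{0,1\}. \tag{2.1d}$$

We have merged the second-stage variables of the two orientations of an edge, since at most one of them needs to be positive. Let $z_{LP}$ be the optimal value when $\{0,1\}$ is replaced by $[0,1]$.

Put $L=\{0,1\}^K$. A binary $x$ is a *labeling* $f:V\to L$ with $f(s)=\mathbf 0$ and $f(t)=\mathbf 1$. Optimizing over $y$ and $u$ shows that $z^*$ is the minimum of $\sum_{e=ij}g_e(f(i),f(j))$ over all labelings, where

$$g_e(\sigma,\tau)=\min\Big\{c_e,\ \sum_kp^kd_e^k|\sigma_k-\tau_k|\Big\}. \tag{2.2}$$

Now partition $[K]$ into *blocks*. The *block relaxation* minimizes (2.1a) over $y,u\ge0$, with the following further variables.

- For each node $i$ and block $B$, there is a probability distribution $\mu_{i,B}$ on $\{0,1\}^B$. For $s$ and $t$ it is concentrated on $\mathbf 0$ and $\mathbf 1$, respectively.
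- For each edge $e=ij$ and block $B$, there is a joint distribution of a bit $Y$ and two vectors $\sigma\sim\mu_{i,B}$ and $\tau\sim\mu_{j,B}$. It must satisfy

$$\mathbb P(Y=1)\le y_e,\qquad \mathbb P(Y=0,\ \sigma_k\ne\tau_k)\le u_e^k\quad\forall k\in B. \tag{2.3}$$

Let $z_b$ be the optimal value for $\lceil K/b\rceil$ consecutive blocks, all of size $b$ except possibly the last. This is an LP whose size is $2^{O(b)}$ times a polynomial. A feasible solution gives one for every finer partition, with the same $y$ and $u$, by taking marginals.

**Proposition 1.** *We have $z_{LP}\le z_b\le z_K\le z^*$. Moreover, $z_K$ is the minimum of $\sum_e\mathbb E\,g_e(\sigma,\tau)$ over the node distributions and their couplings along the edges.*

*Proof.* For the first inequality, let $x_i^k$ be the probability that coordinate $k$ equals 1 at node $i$. Then $|x_i^k-x_j^k|\le\mathbb P(\sigma_k\ne\tau_k)\le y_e+u_e^k$, and we may truncate $y$ and $u$ at 1. The second inequality follows by taking marginals, and the third by using point masses. With a single block, it is optimal to choose $Y$ according to the smaller term in (2.2). ■

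We write $\Gamma_b(K)$ for the supremum of $z^*/z_b$ over uniform instances with $K$ scenarios and $z^*>0$.

## 3 | ROUNDING ALGORITHM

We apply the correlated sampling of Kleinberg and Tardos [13] to each block. Let $\mathrm{TV}$ denote total variation distance.

**Algorithm 1.** For each block $B$, repeat the following steps until every node $i$ has a partial label $f_B(i)$. Then concatenate the partial labels.

1. Choose a node $j$ uniformly at random and draw $\sigma\sim\mu_{j,B}$.
2. Draw $\lambda$ uniformly from $(0,\sum_i\mu_{i,B}(\sigma)]$.
3. Set $f_B(i)=\sigma$ for every unlabeled node $i$ with $\lambda\le\mu_{i,B}(\sigma)$.

The point $(\sigma,\lambda)$ is uniform under the graph of $\sum_i\mu_{i,B}$. Hence node $i$ accepts it with probability $1/|V|$, and $f_B(i)\sim\mu_{i,B}$. Considering the first point accepted by $i$ or $j$ gives

$$\mathbb P\big(f_B(i)\ne f_B(j)\big)\le\frac{\sum_\sigma|\mu_{i,B}(\sigma)-\mu_{j,B}(\sigma)|}{\sum_\sigma\max\{\mu_{i,B}(\sigma),\mu_{j,B}(\sigma)\}}\le2\,\mathrm{TV}(\mu_{i,B},\mu_{j,B}). \tag{3.1}$$

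**Lemma 1.** *Take a feasible solution of the block relaxation with $q$ blocks of size at most $b$. Let $C_1$ and $C_2$ be the two terms of (2.1a). The expected cost of Algorithm 1 is at most*

*(a) $2qC_1+2bC_2$ if the instance is uniform;*

*(b) $2C_1+2C_2$ if the instance is rigid and $q=1$.*

*Proof.* Define $g_{e,B}$ as in (2.2), with the sum restricted to $k\in B$. Then $g_e\le\sum_Bg_{e,B}$.

Let $e=ij$ be outer. One of its ends has a deterministic label, so $(f_B(i),f_B(j))$ has the law of $(\sigma,\tau)$ in (2.3). Bound $g_{e,B}$ by its first term when $Y=1$ and by its second term when $Y=0$. This gives $\mathbb E\,g_{e,B}\le c_ey_e+\sum_{k\in B}p^kd_e^ku_e^k$.

Let $e$ be inner. By (2.3) and (3.1), its partial labels differ with probability at most $2(y_e+\sum_{k\in B}u_e^k)$. In case (a), we have $g_{e,B}\le\min\{c_e,bd_e/K\}$, and so

$$\mathbb E\,g_{e,B}\le2c_ey_e+2b\sum_{k\in B}p^kd_eu_e^k.$$

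In case (b), we have $g_{e,B}\le c_e\le p^kd_e$ for all $k$, and the same bound holds without the factor $b$. Summing over blocks and edges proves the lemma. ■

The next lemma lifts an LP solution to the block relaxation. It uses the behavior of the Hellinger distance under products, as in [2, 12, 18].

**Lemma 2.** *Let $(x,y,u)$ be feasible for the LP relaxation of (2.1). For blocks of size at most $b$, the pair $(2\sqrt b\,y,\ 2u)$ extends to a feasible solution of the block relaxation.*

*Proof.* The function $\vartheta(\xi)=\arctan(\xi/(1-\xi))$, with $\vartheta(1)=\pi/2$, is 2-Lipschitz on $[0,1]$. For $\xi\in[0,1]^B$, let $\mu[\xi]$ be the product distribution with means

$$\sin^2\vartheta(\xi_k)=\frac{\xi_k^2}{\xi_k^2+(1-\xi_k)^2}.$$

Set $\mu_{i,B}=\mu[(x_i^k)_{k\in B}]$.

Fix $e=ij$. By (2.1b), there is $\xi\in[0,1]^B$ with $|\xi_k-x_i^k|\le y_e$ and $|\xi_k-x_j^k|\le u_e^k$. Put $\Delta_k=\vartheta(\xi_k)-\vartheta(x_i^k)$. Then $\sum_\sigma\sqrt{\mu_{i,B}(\sigma)\,\mu[\xi](\sigma)}=\prod_k\cos\Delta_k$. The Cauchy-Schwarz inequality gives

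$$\mathrm{TV}(\mu_{i,B},\mu[\xi])^2\le1-\prod_{k\in B}\cos^2\Delta_k\le\sum_{k\in B}\Delta_k^2\le4by_e^2.$$

Draw $\zeta\sim\mu[\xi]$. Couple it with $\sigma\sim\mu_{i,B}$ so that $\mathbb P(\sigma\ne\zeta)\le2\sqrt b\,y_e$. Couple it coordinatewise with $\tau\sim\mu_{j,B}$ so that $\mathbb P(\zeta_k\ne\tau_k)\le2u_e^k$. Let $Y$ indicate the event $\sigma\ne\zeta$. Then (2.3) holds for the scaled variables. ■

**Proposition 2.**

*(a) Every uniform instance satisfies $z^*\le4\lceil K^{1/3}\rceil^2z_{LP}$. A solution meeting this bound in expectation can be found in expected polynomial time.*

*(b) Every instance satisfies $z^*\le Kz_{LP}$.*

*(c) Every rigid instance satisfies $z^*\le4\sqrt K\,z_{LP}$.*

*Proof.* (a) Take $b=\lceil K^{2/3}\rceil$, so that $q\le\lceil K^{1/3}\rceil$. Lemmas 1(a) and 2 give the factor $4\max\{q\sqrt b,b\}\le4\lceil K^{1/3}\rceil^2$. The distributions in Lemma 2 are products with rational means, so Algorithm 1 can sample and evaluate them without listing them.

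(b) Round all $x_i^k$ at one uniformly random threshold. Since $g_e(\sigma,\tau)\le\sum_k\min\{c_e,p^kd_e^k\}|\sigma_k-\tau_k|$, edge $e$ has expected cost at most $Kc_ey_e+\sum_kp^kd_e^ku_e^k$.

(c) Use Lemmas 1(b) and 2 with $b=K$. ■

## 4 | INTEGRALITY GAPS

Our instances consist of three kinds of edges, each with a weight $w\ge0$. The last column follows from (2.2).

| Kind | Costs | Cost under a labeling |
|---|---|---|
| F-edge $ij$ (inner) | $c=w$, $d=w/\min_kp^k$ | $w$ if $f(i)\ne f(j)$, otherwise $0$ |
| R-edge $ij$ (inner) | $c=d=Kw$ | $wK\sum_kp^k\lvert f_k(i)-f_k(j)\rvert$ |
| $k$-link $si$ or $it$ | $c=d^k=w/p^k$, and $d^l=0$ for $l\ne k$ | $wf_k(i)$ or $w(1-f_k(i))$ |

F-edges are best cut in the first stage and R-edges in the recourse stage. We call an instance made of these edges *elementary*. It has a fixed interior. Optimal values are continuous in the weights, so the real weights below can be replaced by rational ones.

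### 4.1 | Grid instances and a flow bound

Let $\Omega=(0,1)^D$. Divide it into $m^D$ equal cubes, and let $\Lambda_m$ be the set of their centers. A *family* is a pair $(v,\omega)$ of a direction $v\in\mathbb Z^D\setminus\{0\}$ and a continuous weight function $\omega\ge0$ on $[0,1]^D$.

Suppose that we are given finitely many F-families and R-families, continuous functions $\alpha_k,\beta_k\ge0$ on $[0,1]^D$, and $\varepsilon>0$. The instance $\mathcal I_m$ has node set $\Lambda_m\cup\{s,t\}$ and the following edges.

- Each family $(v,\omega)$ contributes an edge of its kind between $\xi$ and $\xi+v/m$, whenever both lie in $\Lambda_m$. Its weight is $m^{1-D}\omega(\xi)$.
- Each unit vector $\mathbf e_l$ gives an *auxiliary* F-family of constant weight $\varepsilon$.
- For each $k$, each node $\xi$ has a $k$-link to $s$ of weight $m^{-D}\alpha_k(\xi)$ and a $k$-link to $t$ of weight $m^{-D}\beta_k(\xi)$.

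As $m$ grows, a cheap labeling resembles a partition of $\Omega$. At almost every point of its interface, exactly two labels meet and there is a single normal direction. Fractional solutions obey no such restriction, and this causes the gaps. The precise facts follow from [1, Theorems 3.23, 3.59 and 4.17].

**Lemma 3** ([1])**.** *Let $f_m:\Omega\to L$ be maps whose level sets have uniformly bounded perimeter in $\Omega$. Then a subsequence converges in $L^1$ to a map $f:\Omega\to L$ with the following property. There are a finite Borel measure $\rho$ on $\Omega$, Borel maps $f^+,f^-:\Omega\to L$ with $f^+\ne f^-$ everywhere, and a Borel unit vector field $\nu$, such that*

$$-\int_\Omega\varphi(f)\operatorname{div}U\,d\xi=\int_\Omega\big(\varphi(f^+)-\varphi(f^-)\big)\langle U,\nu\rangle\,d\rho \tag{4.1}$$

*for every $\varphi:L\to\mathbb R$ and every $U\in C_c^1(\Omega;\mathbb R^D)$.*

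Let $F(\xi,\nu)$ be the sum of $\omega(\xi)|\langle v,\nu\rangle|$ over the F-families, and define $R(\xi,\nu)$ likewise for the R-families. Write $p(J)=\sum_{k\in J}p^k$.

We bound $z^*$ from below with one continuous flow per scenario. This is a calibration argument in the spirit of [14]. Vector fields are also used in [3] to certify a gap for multiway cut.

**Lemma 4.** *Let $U_1,\dots,U_K\in C_c^1(\Omega;\mathbb R^D)$ satisfy $\operatorname{div}U_k=\alpha_k-\beta_k$. Suppose that*

$$\sum_{k\in J}|\langle U_k(\xi),\nu\rangle|\le F(\xi,\nu)+Kp(J)\,R(\xi,\nu) \tag{4.2}$$

*for all $\xi\in\Omega$, $\nu\in\mathbb R^D$ and $J\subseteq[K]$. Then $\liminf_m z^*(\mathcal I_m)\ge\sum_k\int_\Omega\beta_k$.*

*Proof.* We may assume that the limit inferior is finite and pass to a subsequence that attains it. Let $f_m$ be an optimal labeling, extended to be constant on each small cube. Because of the auxiliary edges, each level set of $f_m$ has perimeter at most $z^*(\mathcal I_m)/\varepsilon$. Apply Lemma 3, and let $J=J(\xi)$ be the set of coordinates in which $f^+$ and $f^-$ differ.

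Fix a family $(v,\omega)$, a function $\varphi:L\to\mathbb R$, and $\psi\in C_c^1(\Omega)$ with $|\psi|\le\omega$. For large $m$, summation by parts gives

$$m^{1-D}\sum_\xi\psi(\xi)\big[\varphi(f_m(\xi+\tfrac vm))-\varphi(f_m(\xi))\big]=m^{-D}\sum_\xi m\big[\psi(\xi-\tfrac vm)-\psi(\xi)\big]\varphi(f_m(\xi)).$$

The right side tends to $-\int\varphi(f)\operatorname{div}(\psi v)$. We apply (4.1) and take the supremum over $\psi$ to obtain

$$\liminf_m\ m^{1-D}\sum_\xi\omega(\xi)\big|\varphi(f_m(\xi+\tfrac vm))-\varphi(f_m(\xi))\big|\ge\int\omega\,|\varphi(f^+)-\varphi(f^-)|\,|\langle v,\nu\rangle|\,d\rho, \tag{4.3}$$

where the sum runs over the edges of the family.

For an F-family, let $\varphi$ be half the indicator of a label, and sum (4.3) over all labels. For an R-family, let $\varphi(\sigma)=Kp^k\sigma_k$, and sum over $k$. It follows that the limit inferior of the cost of the inner edges is at least

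$$\int\big(F(\xi,\nu)+Kp(J)R(\xi,\nu)\big)\,d\rho.$$

The cost of the links converges to

$$\sum_k\int\big(\alpha_kf_k+\beta_k(1-f_k)\big)=\sum_k\int\beta_k+\sum_k\int f_k\operatorname{div}U_k,$$

where $f_k$ is coordinate $k$ of the limit $f$. By (4.1), the last sum is at least $-\int\sum_{k\in J}|\langle U_k,\nu\rangle|\,d\rho$. Adding the two bounds and using (4.2) completes the proof. ■

We also need Khintchine's inequality with Szarek's constant [20]. If $v$ is a uniformly random sign vector, then

$$\|\nu\|_2\le\sqrt2\ \mathbb E|\langle v,\nu\rangle|. \tag{4.4}$$

### 4.2 | Instance class 1: a cube

Let $D=K$. The F-edges run along the diagonals and the R-edges along the axes. Specifically, each $v\in\{\pm1\}^K$ gives an F-family of constant weight $2^{-K}a$. Each $\mathbf e_k$ gives an R-family of constant weight $w_k$.

**Lemma 5.** *Suppose that $a>0$ and $w_1,\dots,w_K\ge0$ satisfy*

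$$\sum_{k\in J}|\nu_k|\le a\,\mathbb E|\langle v,\nu\rangle|+Kp(J)\sum_{k=1}^Kw_k|\nu_k| \tag{4.5}$$

*for all $\nu$ and $J$. Then, with suitable links, the supremum of $z^*/z_{LP}$ over these instances is at least $K/(a+K\sum_kp^kw_k)$.*

*Proof.* Fix $\delta\in(0,1/2)$. Let $\chi_0\in C_c^1(0,1)$ rise monotonically from 0 to 1 on $(0,\delta]$, equal 1 on $[\delta,1-\delta]$, and then fall monotonically. Put $\chi(\xi)=\prod_l\chi_0(\xi_l)$ and $U_k=\chi\mathbf e_k$. Let $\alpha_k$ and $\beta_k$ be the positive and negative parts of $\partial\chi/\partial\xi_k$.

Since $0\le\chi\le1$, inequality (4.5) implies (4.2). Also, $\int\beta_k=(\int\chi_0)^{K-1}$. Lemma 4 therefore gives $\liminf z^*\ge K(1-2\delta)^{K-1}$.

For a fractional solution, let $x_\xi^k$ be $(\xi_k-\delta)/(1-2\delta)$, truncated to $[0,1]$. The links then cost nothing. On every F-edge, set $y_e=1/((1-2\delta)m)$. On every R-edge in direction $\mathbf e_k$, give $u_e^k$ this same value. Each family has at most $m^K$ edges, so for large $m$,

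$$z_{LP}\le\frac{a+K\varepsilon+K\sum_kp^kw_k}{1-2\delta}.$$

Let $m\to\infty$ and then $\varepsilon,\delta\to0$. ■

**Theorem 1.** *Consider undirected instances with a fixed interior and $K$ scenarios. The supremum of $z^*/z_{LP}$*

*(a) lies between $2^{-1/3}K^{2/3}$ and $4\lceil K^{1/3}\rceil^2$ for uniform instances;*

*(b) equals $K$ for arbitrary probabilities;*

*(c) lies between $\sqrt{K/2}$ and $4\sqrt K$ for rigid instances.*

*Proof.* The upper bounds are Proposition 2. For the lower bounds we verify (4.5). Write $S=\sum_{k\in J}|\nu_k|$ and $N=\mathbb E|\langle v,\nu\rangle|$. By Cauchy-Schwarz and (4.4), we have $S^2\le2|J|N^2$.

(a) Here $Kp(J)=|J|$. Since $S\le\|\nu\|_1$, we have $S^3\le2N^2|J|\,\|\nu\|_1$. The inequality of arithmetic and geometric means gives

$$S\le\frac{(2K)^{1/3}}3\Big(2N+\frac{|J|\,\|\nu\|_1}K\Big).$$

Thus (4.5) holds with $a=\frac23(2K)^{1/3}$ and $w_k=(2K)^{1/3}/(3K)$. Lemma 5 yields the bound $K/(2K)^{1/3}$.

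(b) Fix $\eta\in(0,1)$ and let $p^k$ be proportional to $\eta^k$. Take $a=1$ and $w_k=\eta/(Kp^k)$. The smallest $k\in J$ satisfies $|\nu_k|=|\mathbb E\,v_k\langle v,\nu\rangle|\le N$. Every other $k\in J$ satisfies $p(J)\ge p^k/\eta$, and hence $Kp(J)w_k\ge1$. So (4.5) holds, and the bound is $K/(1+K\eta)$. Let $\eta\to0$.

(c) Take $p^k=1/K$, $a=\sqrt{2K}$ and no R-edges. ■

### 4.3 | Instance class 2: a product of simplices

To obtain gaps for the block relaxation, we place the grid in the space of its own node variables. Let $p^k=1/K$, and fix the blocks that define $z_b$.

Let $D=\sum_B2^{|B|}$. Let $\Sigma\subset\mathbb R^D$ be the product, over the blocks, of the simplices of distributions on $\{0,1\}^B$. For $\sigma\in L$, let $\iota(\sigma)$ be the vertex of $\Sigma$ whose component in block $B$ is the point mass at the restriction $\sigma_B$. We call $h:L\to\mathbb R$ *additive* if it has the form $h(\sigma)=\sum_Bh_B(\sigma_B)$. Every function $\langle\iota(\cdot),\nu\rangle$ is additive.

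For $\theta\in(0,\pi/2)^K$, let $P_\theta$ be the product distribution on $L$ with means $\sin^2\theta_k$. The symbol $\mathbb E_\theta$ denotes expectation over independent $\sigma,\tau\sim P_\theta$. Let $\sigma^{\oplus k}$ be $\sigma$ with coordinate $k$ flipped. For given $h$ and $\theta$, put

$$G_k=\frac{\partial}{\partial\theta_k}\mathbb E_\theta h(\sigma),\qquad I_k=\mathbb E_\theta|h(\sigma^{\oplus k})-h(\sigma)|.$$

Finally, for $\delta\in(0,\pi/8)$, let $\operatorname{avg}$ denote the average over $\theta$ in the cube $T=[\delta,\pi/2-\delta]^K$.

**Lemma 6.** *Let $w>0$, and let $a(\theta,\sigma,\tau)\ge0$ be continuous in $\theta$, with $\operatorname{avg}\mathbb E_\theta a\le\bar a$ for every $\delta$. Suppose that*

$$\sum_{k\in J}|G_k|\le\mathbb E_\theta\big[a\,|h(\sigma)-h(\tau)|\big]+w|J|\sum_{k=1}^KI_k \tag{4.6}$$

*for all $\theta$, all additive $h$ and all $J$. Then the supremum of $z^*/z_b$ over elementary uniform instances is at least $2K/(\pi(\bar a+Kw))$.*

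*Proof.* Fix $\delta$, and let $\ell=\pi/2-2\delta$ and $Q(\theta)=\mathbb E_\theta\,\iota(\sigma)$. The compact set $Q(T)$ lies in the relative interior of $\Sigma$, and hence in $\Omega$. Choose $\eta\in(0,\delta^2/\sqrt D)$ so small that every point within distance $2\eta$ of $Q(T)$ lies in $\Omega$, and its orthogonal projection onto the affine hull of $\Sigma$ lies in $\Sigma$. Let $\kappa$ be a smooth probability density supported in the ball of radius $\eta$ about the origin. Put $\kappa_\theta(\xi)=\kappa(\xi-Q(\theta))$.

*The instance.* We use the following data.

- Each ordered pair $\sigma\ne\tau$ gives an F-family with direction $\iota(\tau)-\iota(\sigma)$ and weight $\operatorname{avg}[\kappa_\theta P_\theta(\sigma)P_\theta(\tau)a(\theta,\sigma,\tau)]$.
- Each pair $(\sigma,k)$ gives an R-family with direction $\iota(\sigma^{\oplus k})-\iota(\sigma)$ and weight $w\operatorname{avg}[\kappa_\theta P_\theta(\sigma)]$.
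- The functions $\ell\alpha_k$ and $\ell\beta_k$ are the averages of $\kappa_\theta$ over the faces $\theta_k=\delta$ and $\theta_k=\pi/2-\delta$ of $T$, respectively.

*The integer optimum.* Let $U_k=\operatorname{avg}[\kappa_\theta\,\partial Q/\partial\theta_k]$. The divergence in $\xi$ of $\kappa_\theta\,\partial Q/\partial\theta_k$ equals $-\partial\kappa_\theta/\partial\theta_k$. Hence $\operatorname{div}U_k=\alpha_k-\beta_k$.

For $h=\langle\iota(\cdot),\nu\rangle$, we have $\langle U_k,\nu\rangle=\operatorname{avg}[\kappa_\theta G_k]$. Multiplying (4.6) by $\kappa_\theta(\xi)$ and averaging therefore gives (4.2). By Lemma 4,

$$\liminf_m z^*(\mathcal I_m)\ge K/\ell\ge2K/\pi.$$

*The relaxation.* Let $\Pi$ be the Euclidean projection onto $\Sigma$. Give node $\xi$ the distributions $\Pi(\xi)$.

Consider an edge of positive weight in one of the families listed above, with direction $v$. For large $m$, the choice of $\eta$ gives $\Pi(\xi+v/m)=\Pi(\xi)+v/m$. Along an F-edge, mass at most $1/m$ moves in each block, so $y_e=1/m$ and $u_e=0$ are feasible. Along an R-edge of the family $(\sigma,k)$, mass $1/m$ moves between two labels that differ only in coordinate $k$. So $u_e^k=1/m$ is feasible, with all other variables of the edge zero. In both cases, the cost of the family converges to the integral of its weight function. These integrals sum to at most $\bar a+Kw$.

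The projection $\Pi$ is nonexpansive. Hence $y_e=\sqrt D/m$ is feasible on the auxiliary edges, at a total cost of at most $\varepsilon D^{3/2}$.

If $\alpha_k(\xi)>0$, then $\|\Pi(\xi)-Q(\theta)\|_1\le\sqrt D\,\eta\le\delta^2$ for some $\theta$ with $\theta_k=\delta$. Coordinate $k$ at node $\xi$ thus equals 1 with probability at most $2\delta^2$. A symmetric statement holds for $\beta_k$. Paying for the links in the second stage, we obtain

$$\limsup_m z_b(\mathcal I_m)\le\bar a+Kw+\varepsilon D^{3/2}+4K\delta^2/\ell.$$

Let $\varepsilon,\delta\to0$. ■

We now give two choices of $a$ and $w$. Put $\gamma_k=\sin\theta_k\cos\theta_k\le1/2$ and $Z_k=(\sigma_k-\tau_k)/\gamma_k$. For fixed $\theta$, the $Z_k$ are independent, with mean 0 and variance 2.

Let $\Delta_k=\mathbb E_\theta[h(\sigma)\mid\sigma_k=1]-\mathbb E_\theta[h(\sigma)\mid\sigma_k=0]$. Then $G_k=2\gamma_k\Delta_k$ and $|\Delta_k|\le I_k$. The covariance of $h(\sigma)$ and $\sigma_k$ is $\gamma_k^2\Delta_k$. Consequently,

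$$|G_k|\le2\gamma_kI_k\le I_k\qquad\text{and}\qquad G_k=\mathbb E_\theta\big[(h(\sigma)-h(\tau))Z_k\big]. \tag{4.7}$$

**Lemma 7.** *Inequality (4.6) holds with $a=\sqrt{K/2}$ and $w=a/K$.*

*Proof.* Let $N=\mathbb E_\theta|h(\sigma)-h(\tau)|$. The identity in (4.7) gives $|G_k|\le N/\gamma_k$. Multiplying by $|G_k|\le2\gamma_kI_k$ yields $G_k^2\le2NI_k$. Hence

$$\sum_{k\in J}|G_k|\le\Big(2N|J|\sum_kI_k\Big)^{1/2}\le\sqrt{\frac K2}\,\Big(N+\frac{|J|}K\sum_kI_k\Big).\qquad■$$

The second choice is better for small blocks, because it exploits the additivity of $h$. Let $r=K^{1/3}$ and $M=\max_B\sum_{k\in B}|Z_k|$.

**Lemma 8.** *Inequality (4.6) holds with $a=2\sqrt2\,(2r+M)$ and $w=1/r^2$.*

*Proof.* If $|J|>r^2$, then $w|J|>1$, and $|G_k|\le I_k$ suffices. So let $|J|\le r^2$. Define

$$X_B=h_B(\sigma_B)-h_B(\tau_B),\qquad W_B=\sum_{k\in J\cap B}\operatorname{sign}(G_k)Z_k.$$

Different blocks are independent. By (4.7), we thus have $\mathbb E_\theta[X_BW_B]=\sum_{k\in J\cap B}|G_k|\ge0$. Also, $\mathbb E_\theta\sum_BW_B^2\le2r^2$.

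Let $H_B$ be the event that $\sum_{B'\ne B}W_{B'}^2\le4r^2$. It is independent of $(X_B,W_B)$, and it has probability at least $1/2$ by Markov's inequality. If any $H_B$ occurs, then $\|W\|_2^2\le4r^2+M^2$. By Cauchy-Schwarz,

$$\sum_{k\in J}|G_k|\le2\,\mathbb E_\theta\sum_BX_BW_B\mathbf 1_{H_B}\le2\,\mathbb E_\theta\big[(2r+M)\|X\|_2\big].$$

Exchanging $\sigma_B$ with $\tau_B$ changes the sign of $X_B$, and preserves both $M$ and the law of $(\sigma,\tau)$. Average over all sets of such exchanges and apply (4.4). This bounds the right side by $2\sqrt2\,\mathbb E_\theta[(2r+M)|\sum_BX_B|]$. Finally, $\sum_BX_B=h(\sigma)-h(\tau)$. ■

**Lemma 9.** *For every $\delta$, we have $\operatorname{avg}\mathbb E_\theta M\le5r+4b$.*

*Proof.* Let $\theta$ be uniform in $T$. The $Z_k$ are then independent and identically distributed.

We have $\gamma_k\ge\frac2\pi\min\{\theta_k,\pi/2-\theta_k\}$, and this minimum is uniform on $[\delta,\pi/4]$. Hence $\mathbb P(\gamma_k<1/\lambda)\le2/\lambda$ for all $\lambda>0$. Given $\theta$, the variable $|Z_k|$ equals $1/\gamma_k$ with probability $2\gamma_k^2$, and is zero otherwise. It follows that

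$$\mathbb P(|Z_k|>\lambda)\le4/\lambda^3,\qquad\mathbb E|Z_k|\le1,\qquad\mathbb EZ_k^2=2.$$

Let $\bar Z_k=\min\{|Z_k|,r\}$. The total expected excess is

$$\sum_k\mathbb E(|Z_k|-\bar Z_k)\le K\int_r^\infty4\lambda^{-3}\,d\lambda=2r.$$

The tail bound also gives $\mathbb E\bar Z_k^4\le16r$, so $\mathbb E(\bar Z_k-\mathbb E\bar Z_k)^4\le16r+1\le17r$. Put $S_B=\sum_{k\in B}(\bar Z_k-\mathbb E\bar Z_k)$. By independence, $\mathbb ES_B^4\le17r|B|+12|B|^2$. Therefore

$$\mathbb E\max_B|S_B|\le\Big(\sum_B\mathbb ES_B^4\Big)^{1/4}\le\big(r^3(17r+12b)\big)^{1/4}\le3(r+b).$$

Altogether, $\mathbb EM\le2r+b+3(r+b)$. ■

These lemmas determine the gap for every block size.

**Theorem 2.** *For undirected instances with a fixed interior and $K$ equally likely scenarios, and for all $1\le b\le K$,*

$$\max\Big\{\frac{\sqrt{2K}}\pi,\ \frac K{33(K^{1/3}+b)}\Big\}\le\Gamma_b(K)\le\min\Big\{4\lceil K^{1/3}\rceil^2,\ 2\lceil K/b\rceil+2\lceil\sqrt K\rceil\Big\}.$$

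*In particular, $\Gamma_b(K)=\Theta(\min\{K^{2/3},K/b+\sqrt K\})$, with absolute constants. The lower bounds hold already for elementary instances.*

*Proof.* Lemma 7 gives $\bar a+Kw=\sqrt{2K}$. Lemmas 8 and 9 give

$$\bar a+Kw=2\sqrt2\,(7r+4b)+r\le21(r+b).$$

Both lower bounds now follow from Lemma 6, as $21\pi/2<33$.

The first upper bound follows from Propositions 1 and 2(a). For the second, split the blocks into at most $\lceil K/b\rceil+\sqrt K$ parts of size at most $\lceil\sqrt K\rceil$. Then take marginals and apply Lemma 1(a). ■

## 5 | COMPUTATIONAL COMPLEXITY

By Theorem 2, blocks larger than $\sqrt K$ improve the gap by at most a constant factor. We now show that, under the UGC, the same barrier applies to every polynomial time method unless $\mathcal P=\mathcal{NP}$.

Fix a finite label set and a finite set $\Psi$ of $[0,1]$-valued functions of one or two labels. In the problem Min-CSP($\Psi$), one labels variables so as to minimize a nonnegatively weighted sum of terms from $\Psi$. Its *basic LP* has a distribution for each variable and a consistent joint distribution for each term. It minimizes the expected cost. We use a theorem of Ene, Vondrák and Wu, which extends [15]; see also [5, Theorem 3.4].

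**Lemma 10** ([6])**.** *Assume the UGC, and let $\Psi$ contain the indicator of $\sigma\ne\tau$. Suppose that some instance of Min-CSP($\Psi$) has optimal value $z$ and basic LP value $z'>0$. Then approximating Min-CSP($\Psi$) within any fixed factor in $[1,z/z')$ is $\mathcal{NP}$-hard.*

**Theorem 3.** *Consider undirected instances with a fixed interior and $K$ equally likely scenarios.*

*(a) A solution of expected cost at most $2\lceil\sqrt K\rceil z^*$ can be found in expected time $2^{O(\sqrt K)}$ times a polynomial in the input size.*

*(b) Assume the UGC. For each fixed $K\ge5$, approximating $z^*$ within any fixed factor in $[1,\sqrt{2K}/\pi)$ is $\mathcal{NP}$-hard.*

*Proof.* (a) Solve the block relaxation with $b=\lceil\sqrt K\rceil$ and apply Lemma 1(a).

(b) Take the label set $L$. Let $\Psi$ consist of the indicator of $\sigma\ne\tau$, the function $\|\sigma-\tau\|_1/K$, and the functions $\sigma_k$ and $1-\sigma_k$ for $k\in[K]$. Up to scaling, these are the costs of F-edges, R-edges and links. Hence instances of Min-CSP($\Psi$) and elementary uniform instances translate into each other in polynomial time, with the same cost for every labeling.

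By Proposition 1, the basic LP value is $z_K$. It is positive whenever $z^*>0$, by Propositions 1 and 2. Theorem 2 with $b=K$ supplies elementary instances whose ratio $z^*/z_K$ exceeds any given number below $\sqrt{2K}/\pi$. Lemma 10 completes the proof. ■

A proof of the UGC has been announced in the preprint [17]. Given that result, part (b) is unconditional.

Proposition 1 of [19] solves the problem in polynomial time if $c_e\le\min_kp^kd_e^k$ for all edges, or if $c_e\ge\max_kd_e^k$ for all edges. Every edge of an elementary instance satisfies one of these two conditions. Without F-edges, such an instance is polynomially solvable. Without R-edges, it has a 2-approximation for fixed $K$, by Lemma 1(b). The hardness of order $\sqrt K$ therefore comes from mixing the two kinds of inner edges.

## 6 | CONCLUSIONS

Uncertainty about sources and destinations alone makes the LP relaxation of the two-stage stochastic minimum $s-t$ cut problem weak. On undirected graphs with equally likely scenarios, its gap has order $K^{2/3}$. Block relaxations reduce this to order $\sqrt K$, and under the UGC any further improvement in order is $\mathcal{NP}$-hard.

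Our gap instances are very large compared with $K$, and the compactness argument gives no explicit bound on the required mesh. They are thus consistent with the small gaps observed in [19]. It remains open how small such instances can be, and whether the factor $O(\sqrt K)$ can be reached in time polynomial in $K$.
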